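# Delay Limits of Predictive Scheduling under Imperfect Prediction in Wireless Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sending content before it is requested shortens delay when the forecast is right and wastes capacity when it is wrong. We quantify this tradeoff over all scheduling policies in single-hop networks with i.i.d. fading. Requests and their forecasts are i.i.d. across slots, and errors may depend arbitrarily on lead time. For comparably predictable traffic classes at distance $\varepsilon$ from capacity, we bound the minimum delay above and below by one expression, with different constants in its prefactor and exponent. It involves the predictor only through its receiver operating characteristic (ROC) curves at false-alarm rates up to $\varepsilon$. For $\varepsilon$-optimal throughput, under a curvature condition, we obtain necessary and sufficient conditions on these curves that differ by a root-logarithmic factor. Persistent file-type errors leave the respective delay orders $1/\varepsilon$ and $1/\sqrt\varepsilon$ unchanged for every prediction window, whereas relative size errors bounded below one permit bounded delay. Finally, consider a single pooled bottleneck, a long window, and forecasts whose long-range quality levels off and which do not reveal the total load at long range. Under explicit growth conditions, the optimal heavy-traffic delay is given by Kingman's formula with $\varepsilon$ replaced by $\varepsilon+\beta(\varepsilon)$, where $\beta$ is the long-range ROC curve.

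## 1 Introduction

Wireless caching networks keep content at access points (APs) close to users. If requests can be forecast, an AP can also use spare capacity to deliver content early. Huang et al. [1] combined such pre-service with online user-AP association, and asked what its fundamental benefit is and how prediction errors affect it.

Their analysis covers one algorithm under perfect prediction. They studied errors by simulation, and observed that wrong file types hurt more than wrong file sizes, and that errors which grow with lead time limit the benefit of a long window. This leaves a basic question open: *given an imperfect predictor, what is the smallest delay that any policy can achieve?*

We study this question when the load is within $\varepsilon$ of capacity, and when throughput must be within $\varepsilon$ of optimal. In both cases the network can waste only $O(\varepsilon)$ of its scarce service per slot. What matters is therefore how much correct content the predictor can identify at that false-alarm rate, and how early. Our contributions are as follows.

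⋄ **System Modeling and Problem Formulation:** We allow any joint law of a slot's requests and its successive forecasts. The predictor is summarized by one ROC curve $\beta_d$ for each lead time $d$.

⋄ **Algorithm Design:** We propose TRED (Test, Release, and serve by Earliest Deadline). Given the system statistics, it divides a false-alarm budget among lead times and pre-serves only content that passes a Neyman–Pearson test.

⋄ **Performance Analysis:** We prove lower bounds for all policies in terms of the ROC curves. For comparably predictable classes, TRED matches them near capacity up to constants, one of which lies in an exponent (Theorem 1). Near optimal throughput, under a curvature condition, the necessary and sufficient requirements on the predictor differ by a root-logarithmic factor (Theorem 2).

⋄ **Exact Heavy-Traffic Law:** For a pooled bottleneck, the optimal backlog is asymptotic to $\sigma^2/[2\gamma_{\max}(\varepsilon+\beta(\varepsilon))]$, where $\sigma^2/(2\gamma_{\max}\varepsilon)$ is its value without pre-service (Theorem 3). This requires a long window and $\beta(\varepsilon)=o(1/\log(1/\varepsilon))$. The forecasts must also level off in quality and not reveal the total load at long range.

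⋄ **Impact of Mis-prediction:** We prove a polynomial separation between type errors and size errors, and find the exact delay exponent for power-law predictors. For a pooled bottleneck, a perfect window of length $o(1/\varepsilon)$ gives no first-order gain. Popularity alone, used $\gg\varepsilon^{-2}$ slots ahead, reduces the delay by a constant factor.

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the algorithm and theorems, Section 5 applies them to error models, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Scheduling without prediction:** Near capacity, delay has order $1/\varepsilon$ [11], and under resource pooling a network behaves like one queue [12], [13], [16]. For strictly convex costs, Berry and Gallager [14] proved a square-root lower bound, which Neely [15] extended to multiple users and attained up to a logarithm. We draw on their perturbation argument, the drift method of [11], [13], and the safety stocks of [16].

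**Perfect prediction:** Huang, Zhang, Chen and Liu [2] developed the window model used in [1] and showed that pre-service shifts the delay distribution. Zhang et al. [3] proved that the delay of a single queue decays exponentially in the window size, and also examined prediction errors. Spencer, Sudan and Xu [4] showed that lookahead can keep delay bounded in admission control.

**Imperfect prediction:** The closest work is that of Liu, Yeh and Eryilmaz [5]. For a single queue with a fixed request probability, they optimize within a family of threshold strategies. They find that pre-serving a uniform portion of every predicted request beats chronological pre-service. The partial release of far-future content in Theorem 3(b) builds on their idea.

Chen and Huang [6] derive confidence thresholds for timely throughput. Tadrous et al. [7], [8] study outage and cost under uncertain demand. Related models appear in inventory control [9] and service operations [10]. To our knowledge, these works do not characterize the minimum queueing delay over all policies for general forecasts whose quality depends on lead time.

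## 3 System Model and Problem Formulation

### 3.1 Basic System Settings

There are $N$ traffic classes. In slot $t=1,2,\dots$ the controller observes an i.i.d. channel state $\omega(t)$ and chooses an action $\alpha$ from a compact metric space. The action offers rates $\mu(\omega,\alpha)\in[0,L]^N$ and earns a bounded utility $\phi(\omega,\alpha)$. Both are measurable in $\omega$ and continuous in $\alpha$. Offered rates may be lowered without changing the utility. We write $\mu(t)$ and $\phi(t)$ for the resulting values.

In the setting of [1], a class is a user and a file type. An action specifies the association, the bandwidth shares and the types served, subject to the cache placement. The utility is the total offered rate.

A *stationary rule* chooses its action and rates from $\omega(t)$ and fresh randomness. Let $\Lambda$ be the compact convex set of mean rate vectors of such rules. Let $\Phi(r)$ be the largest mean utility of a rule with mean rates $r$. For $q\ge0$,

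$$g(q,\omega):=\max_\alpha\{\phi+q\cdot\mu\}\quad\text{satisfies}\quad \mathbb E g(q,\omega)=\max_{r\in\Lambda}\{\Phi(r)+q\cdot r\}. \tag{1}$$

### 3.2 User Traffic Model

For each slot $s$, every class has $L$ candidate *items*, which are divisible file chunks of unit size. Item $k$ has class $i(k)$, and $Z_k(s)\in\{0,1\}$ indicates whether it is requested. The arrivals are $A_i(s)=\sum_{k:i(k)=i}Z_k(s)$, with mean $\lambda_i$. As in [1], content that is sent for slot $s$ and not requested in that slot is discarded.

### 3.3 Predictive Scheduling Model

The window size $D$ is finite but arbitrary. For $1\le d\le D$, a signal $F_d(s)$ about slot $s$ is available from slot $s-d$ onward. Put $\mathcal G_d(s)=\sigma(F_d(s),\dots,F_D(s))$. The tuples $(Z(s),F_1(s),\dots,F_D(s))$ are i.i.d. in $s$ and independent of the channels. Their law is otherwise arbitrary.

In slot $t$, a *policy* may use all channels, requests and signals observed so far, together with private randomness. Call this information $\mathcal F_t$. In class $i$, the policy sends at most $\mu_i(t)$ units of items from slots $s\le t+D$. We call $s-t$ the *lead*. The backlog $Q_i(t)$ is the amount actually requested by slot $t$ and still unsent at its end.

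**Definition 1 (ROC curves).** A *test at lead $d$* is a $\mathcal G_d$-measurable vector with entries $y_k\in[0,1]$. For weights $q\ge0$, let

$$\beta_d^q(x)=\max\Big\{\mathbb E\sum_kq_{i(k)}y_kZ_k:\ \mathbb E\sum_kq_{i(k)}y_k(1-Z_k)\le x\Big\}.$$

We write $\beta_d$ for all-one weights and $\beta^i_d$ for the $i$-th unit vector.

By the Neyman–Pearson lemma, an optimal test thresholds $\mathbb P(Z_k=1\mid\mathcal G_d)$, taking a fractional value at the threshold. The curves are continuous, concave and nondecreasing in $x$, and nonincreasing in $d$. The classes are *comparably predictable* if $\beta_d^i\ge\kappa\beta_d$ for all $i,d$ and a fixed $\kappa>0$. Statistically identical classes satisfy this with $\kappa=1/N$.

**Definition 2 (Coverage).** A *split* is a vector $x=(x_1,\dots,x_D)\ge0$ with $\sum_lx_l\le\varepsilon$. Its *coverage* is

$$M_x(d)=\sum_{j=1}^{\min(d,D)}\ \max_{j\le l\le D}\beta_l(x_l).$$

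Coverage measures how much of the demand of the next $d$ slots can already be identified within the budget.

### 3.4 System Objectives and Problem Formulation

Let $\bar Q=\limsup_TT^{-1}\sum_{t\le T}\sum_i\mathbb EQ_i(t)$ and $\bar\phi=\liminf_TT^{-1}\sum_{t\le T}\mathbb E\phi(t)$. The average delay is $\bar Q/\sum_i\lambda_i$.

**Problem P1 (near capacity).** Fix $\nu\in\Lambda$ with positive entries, and $\gamma\ge0$ with $\sum_i\gamma_i=1$ and $\gamma\cdot\nu=\max_{r\in\Lambda}\gamma\cdot r$. Assume that $K(t)=\max_\alpha\gamma\cdot\mu(\omega(t),\alpha)$ has positive variance. Let $\lambda=\nu-\varepsilon\mathbf 1$, so that $\mathbb EK=\gamma\cdot\lambda+\varepsilon$. Define $Q^*(\varepsilon)$ as the infimum of $\bar Q$ over all policies. For this problem set $\theta=\gamma$.

**Problem P2 (near-optimal throughput).** Fix $\lambda$ in the interior of $\Lambda$. Define $Q^*(\varepsilon)$ as the infimum of $\bar Q$ over policies with $\bar\phi\ge\Phi(\lambda)-\varepsilon$. Assume the curvature condition

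$$-C|r-\lambda|^2\le\Phi(r)-\Phi(\lambda)+\gamma\cdot(r-\lambda)\le-c\,\big(\theta\cdot(r-\lambda)\big)^2,\qquad r\in\Lambda, \tag{2}$$

for some $c,C>0$, $\gamma\ge0$, and nonzero $\theta\ge0$ supported on $\{i:\gamma_i>0\}$. Assume also that $K(\omega)=\max\{\theta\cdot\mu(\omega,\alpha):\alpha\text{ attains }g(\gamma,\omega)\}$ has positive variance.

For example, let one AP serve two users with independent rates uniform on $[0,1]$, and let $\phi$ be the total rate. For $1/3<r_1<1/2$ and small $r_2$, we have $\Phi(r)=r_1+\sqrt{(1-2r_1)/3}$. The assumptions hold at such points with $\theta=(1,0)$.

Throughout, $\varepsilon$ is sufficiently small. The positive constants $c,C$ may change between occurrences. Outside Section 5 and Appendix F, they depend only on the network, the fixed data above and $\kappa$. The window, predictor and request law may all vary with $\varepsilon$.

## 4 User-AP Association and Resource Allocation with Imperfect Prediction

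### 4.1 Algorithm Design

TRED separates the choice of content from the choice of association. Content becomes eligible for transmission only when it is *released*.

**Algorithm 1 (TRED with split $x$).** For each class $i$ and lead $l$, fix a test $(y_{k,l})_{k:i(k)=i}$ attaining $\beta_l^i(x_l/2)$. In slot $t$:

1. For $t<s\le t+D$, raise the released fraction of item $k$ of slot $s$ to $\max_{l\ge s-t}y_{k,l}(s)$.
2. Release in full every item requested in slot $t$. Let $B_i(t)$ be the total class-$i$ amount ever released for slot $t$.
3. Apply a stationary rule with mean rates $r(t)$ and mean utility $\Phi(r(t))$.
4. In each class, send released content in increasing order of its slot, whether or not it was requested.

For P1 we take $r(t)=\nu$. For P2 we keep virtual queues with $Y_i(0)=0$ and set

$$r_i(t)=\mathbb EB_i+\varepsilon-h(Y_i(t-1)),\qquad Y_i(t)=\big(Y_i(t-1)+B_i(t)-\mu_i(t)+\varepsilon\big)^+, \tag{3}$$

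$$h(y)=\frac{2(L+1)^2}{y+y_0}-\min\{\varepsilon y,1/y_0\}.$$

The constant $y_0\ge2(L+1)$ is large enough that $r(t)\in\Lambda$ always. The first term of $h$ is the familiar Bessel-type repulsion from zero.

### 4.2 Performance Analysis

Let $\mathcal D=\{1,2,4,\dots\}$ and

$$\Psi_z(\varepsilon)=\min_{\text{splits }x}\ \sum_{d\in\mathcal D}\sqrt d\,\exp\Big(-z\,\frac{(\varepsilon d+M_x(d))^2}{d}\Big).$$

**Theorem 1.** *For P1 with comparably predictable classes,*

$$c\,\Psi_C(\varepsilon)\le1+Q^*(\varepsilon)\le C\,\Psi_c(\varepsilon).$$

**Theorem 2.** *For P2 with comparably predictable classes,*

$$c\min_x\max\{\sqrt d:\ d\in\mathcal D,\ d\le1/\varepsilon,\ M_x(d)\le c\sqrt d\}\ \le\ Q^*(\varepsilon)\ \le\ C\min_x\sum_{d\in\mathcal D,\ d\le1/\varepsilon}\sqrt d\,e^{-cM_x(d)^2/d}.$$

*The minima are over splits, and $\max\emptyset=0$.*

Neither lower bound needs comparability. TRED attains both upper bounds, with $\varepsilon$ reduced by a constant factor for P2. The proofs are in Appendices A–C.

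**Remark 1.** Over $d$ slots, supply and demand differ by about $\sqrt d$. This fluctuation becomes backlog unless slack or coverage absorbs it. For P2, a backlog below $c\sqrt n$ requires a split with $M_x(d)\ge c\sqrt d$ for all $d\in\mathcal D\cap[n,1/\varepsilon]$. Conversely, coverage $C\sqrt{d\log(2d/n)}$ on that range gives backlog $O(\sqrt n)$. For borderline predictors the two sides of either theorem can have different orders. They agree for the families in Section 5.

We next determine the leading constant for P1. Let

$$\varepsilon_d=\varepsilon+\beta^\gamma_d(\varepsilon),\qquad\sigma^2=\operatorname{Var}K+\operatorname{Var}(\gamma\cdot A),\qquad\gamma_{\max}=\max_i\gamma_i.$$

The bottleneck is *pooled* if every $\gamma_i>0$ and $\Lambda$ contains a neighborhood of $\nu$ in the hyperplane $\gamma\cdot r=\gamma\cdot\nu$. This is the usual resource pooling condition.

**Theorem 3.** *Consider P1, without assuming comparability. Limits are as $\varepsilon\to0$.*

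*(a) For every $1\le d_0\le D$,*

$$\gamma_{\max}Q^*(\varepsilon)\ge\frac{\sigma_0^2}{2\varepsilon_{d_0}}-Cd_0,$$

*where $\sigma_0^2=\sigma^2$ if $\gamma\cdot A(s)$ is independent of $\mathcal G_{d_0}(s)$, and $\sigma_0^2=\operatorname{Var}K$ otherwise.*

*(b) If the bottleneck is pooled, $\varepsilon_D\log(1/\varepsilon)\to0$ and $\varepsilon^2D/\log(2\varepsilon_D/\varepsilon)\to\infty$, then $\gamma_{\max}Q^*(\varepsilon)\le(1+o(1))\,\sigma^2/(2\varepsilon_D)$.*

*(c) If $\varepsilon\sum_{d\le D}\beta^\gamma_d(\varepsilon)\to0$, then $\gamma_{\max}Q^*(\varepsilon)\ge(1-o(1))\,\sigma^2/(2\varepsilon)$. For a pooled bottleneck, this is asymptotically attained without pre-service.*

*In particular, suppose the conditions of (b) hold, and some $d_0=o(1/\varepsilon_D)$ has $\varepsilon_{d_0}\sim\varepsilon_D$ and $\gamma\cdot A$ independent of $\mathcal G_{d_0}$. Then*

$$Q^*(\varepsilon)\sim\frac{\sigma^2}{2\gamma_{\max}\big(\varepsilon+\beta^\gamma_D(\varepsilon)\big)}. \tag{4}$$

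The proof is in Appendices D and E.

**Remark 2.** In (4), the predictor is worth exactly $\beta_D^\gamma(\varepsilon)$ units of extra capacity. This curve pools the tests of all classes, so one predictable user can shorten the delay of the whole network. The independence condition allows long-range forecasts of *what* will be requested, but not of the weighted total.

## 5 Results for Specific Error Models

Constants in this section also depend on the stated error parameters. Proofs are in Appendix F.

### 5.1 File Type and File Size Mis-prediction

**Corollary 1 (type errors).** *Suppose that $\mathbb P(Z_k=1\mid\mathcal G_d)\le1-e_0$ for all items and all $d\ge d_0$, with $e_0>0$ and $d_0$ fixed. For every window size, $Q^*=\Theta(1/\varepsilon)$ in P1 and $Q^*=\Theta(1/\sqrt\varepsilon)$ in P2. These orders are attained without pre-service.*

This covers the fixed-rate type errors of [1], in which each request receives one noisy type label. It also covers forecasts that are perfect up to a fixed lead and uncertain afterwards.

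**Corollary 2 (size errors).** *Suppose that throughout the window each requested file is identified correctly, and its forecast size is between $1-e_0$ and $1+e_0$ times its true size, with $e_0<1$ fixed. Then $Q^*=O(1)$ in P1 if $D\ge C\varepsilon^{-1}\log(1/\varepsilon)$, and in P2 if $D\ge C\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$.*

### 5.2 Errors That Grow with Lead Time

Suppose each class requests at least one chunk of one of two equally likely files, with size independent of everything else. Each request has an observed difficulty $\chi$, uniform on $[0,1]$. The lead-$d$ label is wrong with probability $\min\{1/2,\chi^ad^b\}$, and earlier labels are noisier copies of later ones. Thresholding $\chi$ gives

$$\beta^i_d(x)=\Theta\big(x+(x/d^b)^{1/(1+a)}\big),\qquad0\le x\le1,\quad1\le d\le D. \tag{5}$$

**Corollary 3 (delay exponents).** *Let any predictor satisfy (5) in every class, with $a>0$ and $b\ge0$. Put $p=1+a-2b$. Then*

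$$Q^*=\Theta\big(\varepsilon^{-1/\max(1,p)}\big)\ \text{ in P1 if }D\ge\varepsilon^{-2},\qquad Q^*=\Theta\big(\varepsilon^{-1/\max(2,p)}\big)\ \text{ in P2 if }D\ge\varepsilon^{-1}.$$

Such a predictor improves the heavy-traffic order exactly when $a>2b$. It breaks the square-root law exactly when $a>2b+1$.

**Corollary 4 (critical window).** *Consider P1 with a pooled bottleneck. Suppose there are no signals at leads $d\ge d_0$, where $d_0=o(1/\varepsilon)$. Suppose also that $p_*=\max_k\mathbb P(Z_k=1)$ stays bounded away from one. Then*

$$Q^*\sim\frac{\sigma^2}{2\gamma_{\max}\varepsilon}\ \text{ if }\varepsilon^2D\to0,\qquad Q^*\sim(1-p_*)\frac{\sigma^2}{2\gamma_{\max}\varepsilon}\ \text{ if }\varepsilon^2D\to\infty.$$

The short-range forecasts may be perfect, yet they appear in neither formula.

## 6 Conclusions

We bounded the minimum delay of predictive scheduling in terms of the predictor's ROC curves at small false-alarm rates. The bounds give exact delay orders for several error models and, under the conditions of Theorem 3, an exact heavy-traffic formula. Three questions remain open: closing the logarithmic gap in Theorem 2, finding the exact constant when long-range forecasts reveal the total load, and treating temporally correlated demand.

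## Appendix A: Accounting for an Arbitrary Policy

Fix a feasible policy with $\bar Q<\infty$. Choose $T_n\to\infty$ along which $\sum_i\mathbb EQ_i(T_n)$ is bounded. Write $\langle V\rangle=\lim_nT_n^{-1}\sum_{t\le T_n}\mathbb EV(t)$, passing to a subsequence so that the countably many averages below exist. Then $\langle\sum_iQ_i\rangle\le\bar Q$ and $\langle\phi\rangle\ge\bar\phi$. Let $w_i$ be the average amount of unrequested class-$i$ content sent in advance.

**Lemma 1.** *We have $\gamma\cdot w\le\varepsilon$. In P2, the quantity $\Delta(t)=g(\gamma,\omega(t))-\phi(t)-\gamma\cdot\mu(t)\ge0$ also satisfies $\langle\Delta\rangle\le\varepsilon$.*

*Proof.* Counting the content of slots up to $T_n$ gives $\langle\mu_i\rangle\ge\lambda_i+w_i$. In P1, use $\gamma\cdot\mu(t)\le K(t)$. In P2, (1) and (2) give $\mathbb Eg(\gamma,\omega)=\Phi(\lambda)+\gamma\cdot\lambda$. Hence $\langle\Delta\rangle\le\varepsilon-\gamma\cdot w$. ∎

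**Lemma 2.** *Let $u_j$ and $f_j$ be the average $q$-weighted amounts of requested and unrequested content sent at lead $j$. For any coefficients $a_j\in[0,1]$ and $1\le d\le D$,*

$$\sum_{j\ge d}a_ju_j\le\beta_d^q\Big(\sum_{j\ge d}a_jf_j\Big).$$

*Proof.* For each item of slot $s$, sum over $j\ge d$ the amount sent at lead $j$ multiplied by $a_j$. The result lies in $[0,1]$. It is a function of $\mathcal G_d(s)$ and of variables independent of the tuple of slot $s$. Averaging out the latter gives a test at lead $d$ with the same expected requested and unrequested amounts. The inequality therefore holds for each slot. Average over slots, using concavity and continuity. ∎

Let $P(t,d)$ be the $\theta$-weighted requested content of slots in $(t,t+d]$ that is sent by slot $t$. Then

$$\theta\cdot Q(t+d)\ge\sum_{t<s\le t+d}\theta\cdot\big(A(s)-\mu(s)\big)-P(t,d). \tag{6}$$

**Lemma 3.** *There is a split $x$ with $\langle P(\cdot,d)\rangle\le CM_x(d)$ for all $d$.*

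*Proof.* Let $q$ be the indicator of the support of $\theta$. Then $\beta^q_d\le\beta_d$, and Lemma 1 gives $\sum_jf_j\le C_0\varepsilon$ for a constant $C_0\ge1$. With $\rho_j=\sum_{l\ge j}u_l$, we have $\langle P(\cdot,d)\rangle\le C\sum_{j\le d}\rho_j$.

For each integer $m$, of either sign, with $2^m\le\rho_1$, let $d_m=\max\{j:\rho_j\ge2^m\}$. Let $a_j^m$ be the fraction of the interval $(\rho_{j+1},\rho_j]$ that lies in $(2^{m-1},2^m]$, or zero if $u_j=0$. Then

$$a^m_j=0\ \text{ for }j<d_m,\qquad\sum_ja_j^mu_j=2^{m-1},\qquad\sum_ma_j^m\le1.$$

Put $x'_l=\sum_{m:d_m=l}\sum_ja_j^mf_j$. Then $\sum_lx'_l\le C_0\varepsilon$, and Lemma 2 gives $\beta_{d_m}(x'_{d_m})\ge2^{m-1}$.

If $2^m\le\rho_j<2^{m+1}$, then $d_m\ge j$, so $\max_{l\ge j}\beta_l(x'_l)\ge\rho_j/4$. Take $x=x'/C_0$. By concavity, this loses at most a factor $C_0$. ∎

## Appendix B: Lower Bounds in Theorems 1 and 2

Let $S_d$ be a sum of $d$ bounded, centered i.i.d. variables with variance at least $c$. Its second and fourth moments give $\mathbb ES_d^+\ge c\sqrt d$. The Paley–Zygmund inequality then gives $\mathbb P(S_d\ge c_1\sqrt d)\ge c$ for all $d$ and some constant $c_1>0$. Apply this to each of $\lceil2z^2/(c_1^2d)\rceil$ nearly equal blocks to obtain

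$$\mathbb P(S_d\ge z)\ge c\,e^{-Cz^2/d},\qquad0<z\le c_1d/2. \tag{7}$$

Fix a policy and the split $x$ of Lemma 3.

**Theorem 1.** With sums over $(t,t+d]$, let $S=\sum(\mathbb EK-K(s))$ and $S'=\sum\gamma\cdot(A(s)-\lambda)$. By (6),

$$\gamma\cdot Q(t+d)\ge S+S'-\varepsilon d-P(t,d).$$

The sum $S$ involves only channels after slot $t$, so it is independent of $(S',P(t,d))$. By Chebyshev's and Markov's inequalities, the event $S'-P(t,d)\ge-C(\sqrt d+M_x(d))$ has time-averaged probability at least $1/2$. Therefore

$$\big\langle\mathbf 1\{\gamma\cdot Q\ge\sqrt d\}\big\rangle\ge\tfrac12\mathbb P(S\ge z_d),\qquad z_d=\varepsilon d+(C+1)(\sqrt d+M_x(d)).$$

Every $y\ge0$ satisfies $\sum_{d\in\mathcal D}\sqrt d\,\mathbf 1\{y\ge\sqrt d\}\le4y$. Hence (7) gives

$$\bar Q\ge c\sum_{d\in\mathcal D:\ z_d\le c_1d/2}\sqrt d\,e^{-C(\varepsilon d+M_x(d))^2/d}.$$

Each omitted $d$ has $\varepsilon d+M_x(d)\ge cd-\sqrt d$, so the omitted terms sum to at most a constant. ∎

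**Theorem 2.** Let $\delta=\sqrt\varepsilon$ and $K_\delta(\omega)=[g(\gamma+\delta\theta,\omega)-g(\gamma,\omega)]/\delta$. The definition of $g$, together with (1) and (2), gives

$$\theta\cdot\mu(t)\le K_\delta(\omega(t))+\Delta(t)/\delta,\qquad\mathbb EK_\delta\le\theta\cdot\lambda+C\delta.$$

The variables $K_\delta$ are uniformly bounded and converge to $K$ by Danskin's theorem. Thus $\operatorname{Var}K_\delta\ge c$.

Define $S,S'$ as above, with $K_\delta$ and $\theta$ in place of $K$ and $\gamma$. By (6),

$$\theta\cdot Q(t+d)+P(t,d)+\sum_{t<s\le t+d}\Delta(s)/\delta+C\delta d\ge(S+S')^+,$$

where we used that the left side is nonnegative. Jensen's inequality gives $\mathbb E(S+S')^+\ge\mathbb ES^+$. Lemmas 1 and 3 now yield, for every integer $d\ge1$,

$$\bar Q\ge c_2\sqrt d-C_2\big(M_x(d)+\delta d\big).$$

Suppose $n\le1/\varepsilon$ and $M_x(n)\le c\sqrt n$. Take $d=\lceil\eta n\rceil$, with the constant $\eta\le1$ small enough that $C_2\delta\sqrt d\le c_2/2$. For $c$ small enough, $\bar Q\ge c_2\sqrt{\eta n}/4$. ∎

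## Appendix C: Upper Bounds in Theorems 1 and 2

Let $\xi$ be bounded martingale differences, and let $S_j=\xi(t)+\dots+\xi(t-j+1)$ be their backward sums. For $y\ge0$ and $0<v\le1$,

$$\mathbb P\big(\max_{j\le n}|S_j|\ge y\big)\le Ce^{-cy^2/n},\qquad\mathbb P\big(\max_j(S_j-vj)\ge y\big)\le Ce^{-cvy}. \tag{8}$$

The first bound follows from the maximal Azuma inequality, because a backward sum is a difference of two forward sums. The second follows by summing the first over consecutive blocks of length $\lceil v^{-2}\rceil$.

Fix a class and drop its index. Let $H_d(t)$ be the amount released by slot $t-d$ for slots in $(t-d,t]$.

**Lemma 4.** *Under earliest-deadline service,*

$$Q(t)\le\max_{0\le d\le t}\Big\{\sum_{t-d<s\le t}(B(s)-\mu(s))-H_d(t)\Big\}. \tag{9}$$

*Proof.* This is the standard busy-period argument. Let $t-d$ be the last slot up to $t$, possibly $0$, at whose end no released content of slots $\le t$ is pending. All service in $(t-d,t]$ goes to such content. The expression in braces is therefore the amount of it pending at $t$, which includes the backlog. ∎

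Under TRED, $\lambda\le\mathbb EB\le\lambda+\varepsilon/2$. For $n\le d<t$, the variable $H_d(t)$ is a sum of independent $[0,L]$-valued terms. Its mean is at least $m_n:=\kappa M_x(n)/2$, and $m_n\le Ln$. Chernoff's bound gives

$$\mathbb P\big(H_d(t)<m_n/2\big)\le e^{-m_n/(8L)}. \tag{10}$$

**Lemma 5.** *Let $z\ge0$, and let $\Xi\ge0$ satisfy $\mathbb P(\Xi>y)\le Ce^{-cy^2/n}$. Then*

$$\mathbb E\max_{n\le d<\min(2n,t)}(\Xi-z-H_d(t))^+\le C\sqrt n\,e^{-c(z+M_x(n))^2/n}.$$

*Proof.* We have $\|(\Xi-y)^+\|_2\le C\sqrt n\,e^{-cy^2/n}$ for $y\ge0$. This suffices when $m_n\le\sqrt n$.

Otherwise, let $E$ be the event that some $H_d(t)$ in the range is below $m_n/2$. By (10) and $m_n\le Ln$,

$$\mathbb P(E)\le m_n^2e^{-m_n/(8L)}\le Ce^{-cm_n^2/n}.$$

The expectation is at most $\mathbb E(\Xi-z-m_n/2)^++\|(\Xi-z)^+\|_2\,\mathbb P(E)^{1/2}$, which gives the claim. ∎

**Theorem 1.** The variables $B(s)-\mu(s)$ are i.i.d. with mean at most $-\varepsilon/2$. The positive part of the term $d=t$ in (9) therefore has mean tending to zero as $t\to\infty$. For each $n\in\mathcal D$, apply Lemma 5 with $z=\varepsilon n/2$ and with $\Xi$ the largest absolute centered backward sum over $2n$ slots. Sum over $n$ and over classes. The additive $1$ is absorbed by the term $d=1$ of $\Psi_c$. ∎

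**Theorem 2.** Condition on the channels, tuples and rule randomizations of slots before $t$. The increment $B(t)-\mu(t)+\varepsilon$ in (3) then has mean $h(Y(t-1))$ and absolute value at most $\ell=L+1$.

*Tail of $Y$.* Let $y\ge C/\sqrt\varepsilon$. Above level $y/2$, the drift is at most $-v$, where $v=\min\{\varepsilon y,1/y_0\}/4$. Consider the last time that $Y$ was at most $y/2$, and apply (8). This gives, uniformly in $t$,

$$\mathbb P(Y(t)>y)\le C\exp(-c\min\{\varepsilon y^2,y\}). \tag{11}$$

After enlarging $C$, this holds for all $y\ge0$. In particular, $\mathbb EY(t)^2\le C/\varepsilon$.

*Utility.* Let $V=Y+y_0$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\mathbb E\log V(t)-\mathbb E\log V(t-1)\ge\ell^2\,\mathbb EV(t-1)^{-2}-\varepsilon.$$

So the long-run average of $\mathbb EV^{-2}$ is at most $\varepsilon/\ell^2$. With (11), the average of $\mathbb Eh(Y)^2$ is at most $C\varepsilon$.

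The positive part in (3) adds at most $\ell\,\mathbf 1\{Y(t-1)\le\ell\}\le CV(t-1)^{-2}$ in slot $t$. Summing (3) and using $Y\ge0$ shows that the average of $-\mathbb Eh(Y)$ is at most $C\varepsilon$.

Thus the averages of $\mathbb E(r_i(t)-\lambda_i)$ and $\mathbb E|r(t)-\lambda|^2$ are at most $C\varepsilon$. By (2), $\bar\phi\ge\Phi(\lambda)-C_0\varepsilon$ for a constant $C_0\ge1$.

*Backlog.* By (3), the term $d$ in (9) is at most

$$Y(t)-Y(t-d)-\varepsilon d-H_d(t).$$

The term $d=t$ is negligible as $t\to\infty$, by (11). Let $n_1$ be the largest element of $\mathcal D$ not exceeding $1/\varepsilon$.

First let $n\le d<2n$, with $n\in\mathcal D$ and $n<n_1$. Consider the last time in $[t-d,t]$ at which $Y\le\sqrt n$, or $t-d$ if there is none. After one further step, the positive part in (3) is inactive and the drift is at most $2\ell^2/\sqrt n$. Hence

$$Y(t)-Y(t-d)\le C\sqrt n+\max_{j\le2n}|S_j|,$$

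where $S_j$ are the backward sums of the centered increments. By Lemma 5, this block contributes at most $C\sqrt n\,e^{-cM_x(n)^2/n}$.

For $d\ge n_1$, write $m=m_{n_1}$. If $m\le\sqrt{n_1}$, these terms together contribute at most $\mathbb EY(t)\le C\sqrt{n_1}$. Otherwise, by (10) and (11), they contribute at most

$$\mathbb E(Y(t)-m/2)^++e^{-m/(16L)}\sum_{d\ge1}\|(Y(t)-\varepsilon d)^+\|_2\le C\sqrt{n_1}\,e^{-cm^2/n_1}+C\varepsilon^{-2}e^{-cm}.$$

Here $\varepsilon^{-2}\le4m^4$ and $m\le Ln_1$. In both cases the contribution is at most $C\sqrt{n_1}\,e^{-cm^2/n_1}$.

Finally, run TRED with $\varepsilon/C_0$ and $x/C_0$. Coverage falls by at most the factor $C_0$. The boundedly many extra terms with $1/\varepsilon<d\le C_0/\varepsilon$ are absorbed by changing the constants, because $M_x$ is nondecreasing. ∎

With all tests set to zero, the same proofs give both upper bounds with $M_x$ replaced by $0$. This case does not need comparability.

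## Appendix D: Lower Bounds in Theorem 3

**Part (a).** We correlate the policy's workload with a reference queue that has slack $v=\varepsilon_{d_0}$.

Let $m(t,s)$ be the $\gamma$-weighted requested content of slot $s$ sent in slot $t$. Define

$$R(s)=\sum_{t\le s-d_0}m(t,s),\qquad R'(t)=\sum_{s\ge t+d_0}m(t,s),\qquad U(t)=K(t)-\sum_{s<t+d_0}m(t,s).$$

Then $U\ge R'\ge0$. By Lemmas 1 and 2, $\rho:=\langle R\rangle$ satisfies $\varepsilon+\rho\le v$. Put

$$W(t)=\gamma\cdot Q(t)+Ld_0-\sum_{\tau\le t<s<\tau+d_0}m(\tau,s),$$

so that $0\le W\le\gamma\cdot Q+Ld_0$.

Write $\gamma\cdot A-K+\varepsilon=\xi+\xi'$. In the independent case take $\xi'=0$, and otherwise take $\xi'=\gamma\cdot(A-\lambda)$. In both cases the $\xi(t)$ are i.i.d., bounded and centered, with variance $\sigma_0^2$. Moreover, $\xi(t)$ is independent of $\mathcal G_{d_0}(t)$, and the processes $\xi$ and $\xi'$ are independent. The definitions give

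$$W(t)-W(t-1)=\xi(t)+\xi'(t)-\varepsilon-R(t)+U(t). \tag{12}$$

Averaging shows that $\langle U\rangle=\varepsilon+\rho\le v$.

Define the stationary reference queue

$$X(t)=(X(t-1)+\xi(t)-v)^+=X(t-1)+\xi(t)-v+I(t),$$

with $X(0)$ independent of the system. It has exponential tails, and $\mathbb EI=v$. Squaring gives Kingman's identity $2v\,\mathbb EX=\sigma_0^2-\operatorname{Var}I$. Hence

$$\mathbb EX\le\frac{\sigma_0^2}{2v},\qquad\mathbb E[X(t)\xi(t)]=\sigma_0^2+\mathbb E[I(t)\xi(t)]\ge\sigma_0^2-Cv. \tag{13}$$

Since $W(T)\le L(T+d_0)$,

$$\mathbb E[W(T_n)X(T_n)]\le\sqrt{T_n}\,\mathbb EW(T_n)+L(T_n+d_0)\,\mathbb E[X;X>\sqrt{T_n}]=o(T_n).$$

The increment of $WX$ is $W(t-1)[X(t)-X(t-1)]+X(t)[W(t)-W(t-1)]$, and its average is therefore zero. Using $W,I,X\ge0$ and $U\ge R'$, we obtain

$$v\langle W\rangle\ge\langle W(t-1)\xi(t)\rangle+\mathbb E[X(t)\xi(t)]-\varepsilon\,\mathbb EX-\langle X(R-R')\rangle. \tag{14}$$

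*The first term.* The variable $W(t-d_0)$ depends on slot $t$ only through $\mathcal G_{d_0}(t)$, so it is independent of $\xi(t)$. Expand $W(t-1)-W(t-d_0)$ by (12). The earlier noise terms are uncorrelated with $\xi(t)$. Thus

$$|\langle W(t-1)\xi(t)\rangle|\le Cd_0(\langle R\rangle+\langle U\rangle)\le Cd_0v.$$

*The last term.* Reindexing shows that it is the average over $s$ of

$$\sum_{t\le s-d_0}\mathbb E\big[m(t,s)(X(s)-X(t))\big].$$

The boundary terms vanish in the average because $D$ is finite.

For such $t,s$, we have $X(s)-X(t)\le Cd_0+X'$. Here $X'$ is the final value of a reference queue started empty and driven only by $\xi(\tau)$ for $t+d_0<\tau<s$. These variables are jointly independent of the pair consisting of $\mathcal F_t$ and the tuple of slot $s$. So $X'$ is independent of $m(t,s)$. Also $\mathbb EX'\le\mathbb EX$ by monotonicity. Hence

$$\langle X(R-R')\rangle\le\rho\,(Cd_0+\mathbb EX).$$

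Substituting these bounds and (13) into (14) gives

$$v\langle W\rangle\ge\sigma_0^2-(\varepsilon+\rho)\mathbb EX-Cd_0v\ge\sigma_0^2/2-Cd_0v.$$

Since $\langle W\rangle\le\gamma_{\max}\bar Q+Ld_0$, part (a) follows. ∎

**Lower bound in part (c).** By Lemmas 1 and 2, $\langle P(\cdot,d)\rangle\le\sum_{j\le D}\beta_j^\gamma(\varepsilon)=o(1/\varepsilon)$, uniformly in $d$ and in the policy.

Fix a finite set $G\subset[0,\infty)$ containing $0$. Apply (6) to windows with a common endpoint and lengths $d_u=\lfloor u/\varepsilon^2\rfloor$, for $u\in G$. With $S_d$ the backward sums of $\gamma\cdot A-K+\varepsilon$,

$$\gamma_{\max}Q^*\ge\mathbb E\max_{u\in G}(S_{d_u}-\varepsilon d_u)-o(1/\varepsilon).$$

Take any subsequence along which $\sigma\to\sigma_*$. By the central limit theorem and Fatou's lemma,

$$\liminf\varepsilon\gamma_{\max}Q^*\ge\mathbb E\max_{u\in G}(\sigma_*\mathsf B_u-u),$$

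where $\mathsf B$ is standard Brownian motion. As $G$ increases to a dense set, the right side increases to $\sigma_*^2/2$. ∎

## Appendix E: Upper Bounds in Theorem 3

Assume $\gamma_1=\gamma_{\max}$ and fix $\eta\in(0,1)$. We modify TRED so that backlog collects in class 1, and spare capacity goes to the classes that have released content.

*Release.* Use a single test, at lead $D$, attaining $\rho=\beta^\gamma_D((1-\eta)\varepsilon)\ge(1-\eta)\beta_D^\gamma(\varepsilon)$. Let $w\le(1-\eta)\varepsilon$ be its weighted unrequested amount. Write $B_i=R_i+A'_i$, where $R_i$ is released by the test and $A_i'$ is released on request. Put

$$\zeta=\varepsilon-\varepsilon^2-w,\qquad v=\varepsilon+\rho-\varepsilon^2,\qquad p_i=\frac{\mathbb ER_i+\zeta}{v}.$$

For small $\varepsilon$, we have $\zeta\ge\eta\varepsilon/2$ and $v\ge(1-\eta)\varepsilon_D$. Since $\gamma\cdot\mathbb ER=\rho+w$, we have $\gamma\cdot p=1$, and so $p_i\le1/\gamma_i$.

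*Association.* For a small constant $\eta_2>0$, let $X(0)=0$ and

$$I(t)=\eta_2\mathbf 1\{X(t-1)<0\},\qquad X(t)=X(t-1)+\gamma\cdot A'(t)+\varepsilon^2-K(t)+I(t).$$

Define target rates and tracking errors by

$$\hat\mu_i(t)=A_i'(t)+\varepsilon^2+p_iI(t)-\mathbf 1\{i=1\}\frac{X(t)-X(t-1)}{\gamma_1},\qquad J(t)=\sum_{s\le t}(\hat\mu(s)-\mu(s)).$$

Use a stationary rule with $r_i(t)=\nu_i+\eta_1\operatorname{sgn}J_i(t-1)$ for $i\ge2$, and with $r_1(t)$ determined by $\gamma\cdot r(t)=\gamma\cdot\nu$. Pooling makes this feasible for a small constant $\eta_1>0$.

Such a rule has $\gamma\cdot\mu(t)=K(t)$ almost surely, because $\gamma\cdot\mu\le K$ and their means agree. Also $\gamma\cdot\hat\mu(t)=K(t)$. Hence $\gamma\cdot J(t)=0$.

*Tails.* Take $\eta_2=\eta_1\min_i\gamma_i/4$. Since $\rho\to0$, we have $\mathbb EA'\to\nu$. Condition on earlier slots as in Appendix C. For $i\ge2$, the error $J_i$ then drifts toward zero at rate at least $\eta_1/2$. When $X<0$, its drift is $\eta_2-v\ge\eta_2/2$.

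The last-exit argument and (8) give exponential tails for $|J_i(t)|$ and $X(t)^-$, uniformly in $t$ and $\varepsilon$. The identity $\gamma\cdot J=0$ extends this to $J_1$.

Let $S_j$ be the centered backward sums of $\gamma\cdot A'-K$ from slot $t$. Considering the last time that $X$ was negative gives

$$X(t-d)^+\le C+\max_{d\le j\le t}\{S_j-S_d-v(j-d)\}. \tag{15}$$

Because $\mathbb E|\gamma\cdot(A-A')|=\rho\to0$, the increments have variance $\sigma^2+o(1)$. Taking $d=0$ and using the Kingman bound in (13),

$$\mathbb EX(t)^+\le C+\frac{\sigma^2+o(1)}{2v}.$$

*Backlog.* Let $t>D$ and apply Lemma 4. For $d\le D$, the term $H_d(t)$ equals the sum of $R_i$ over $(t-d,t]$. For $d>D$, use $H_d(t)\ge0$. Substituting the definition of $J$ gives

$$Q_i(t)\le\mathbf 1\{i=1\}\frac{X(t)^+}{\gamma_1}+|J_i(t)|+\max_{0\le d\le t}\Big\{\frac{X(t-d)^-}{\gamma_1}+|J_i(t-d)|-\varepsilon^2d\Big\}+\max_{D<d\le t}\Big(\sum_{t-d<s\le t}(R_i(s)-p_iI(s))\Big)^+.$$

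The second term has bounded mean. For every $y\ge0$, the third has mean at most $y+C\varepsilon^{-2}e^{-cy}$. Its mean is therefore $O(\log(1/\varepsilon))=o(1/\varepsilon_D)$.

For the fourth term, let $S'_d$ be the centered backward sums of $R_i$. The recursion for $X$, inequality (15) and $p_iv\ge\zeta$ give

$$\begin{aligned}\sum_{t-d<s\le t}(R_i(s)-p_iI(s))&=S'_d-\zeta d+p_i\big(S_d+X(t-d)-X(t)\big)\\&\le C+p_iX(t)^-+(S'_d-\zeta d/2)+\max_{j\ge d}(p_iS_j-\zeta j/2).\end{aligned}$$

Summing (8) over dyadic blocks beyond $D$ bounds the mean of the fourth term by $C+C\zeta^{-1}e^{-c\zeta^2D}$. This is $o(1/\varepsilon_D)$ by the hypothesis on $D$.

Therefore $\gamma_{\max}\bar Q\le(1+o(1))\,\sigma^2/[2(1-\eta)\varepsilon_D]$. Letting $\eta\downarrow0$ proves (b).

With the zero test instead, $R=0$, $\rho=w=0$ and $v=\varepsilon-\varepsilon^2$. The fourth term then vanishes for every $D$. This proves the attainment claim in (c). ∎

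## Appendix F: Proofs of the Corollaries

**Corollary 1.** For $d\ge d_0$ we have $\beta_d(x)\le x/e_0$. Every split therefore has $M_x(d)\le NLd_0+\varepsilon d/e_0$. For the lower bounds, take $d$ of order $\varepsilon^{-2}$ in Theorem 1 and of order $\varepsilon^{-1}$ in Theorem 2. The upper bounds are those for zero tests in Appendix C. ∎

**Corollary 2.** If the forecast size is $\hat s$, the first $\lceil\hat s/(1+e_0)\rceil$ chunks are certain to be requested. Hence $\beta_d^i(0)\ge\lambda_i(1-e_0)/(1+e_0)$. This implies comparability, and the zero split has $M_0(d)\ge c\min(d,D)$.

In both upper bounds, the terms with $d\le D$ sum to $O(1)$. The remaining terms sum to at most $C\varepsilon^{-1}e^{-c\varepsilon D}$ in P1, and to at most $C\varepsilon^{-1/2}e^{-c\varepsilon D^2}$ in P2. ∎

**Corollary 3.** Since $\beta_d^i\le\beta_d\le\sum_j\beta^j_d$, the classes are comparable for $x\le1$, which is the only range used. Let $q=\max(1,p)$ for P1 and $q=\max(2,p)$ for P2. Every split satisfies

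$$M_x(d)\le\sum_{j\le\min(d,D)}\beta_j(\varepsilon)\le C\varepsilon d+C\sqrt d\,(\varepsilon d^{q/2})^{1/(1+a)}.$$

Take $d\in\mathcal D$ within a factor two of $\eta\varepsilon^{-2/q}$, for a small constant $\eta$. Then $\varepsilon d+M_x(d)\le c\sqrt d$, and the lower bounds give $Q^*\ge c\varepsilon^{-1/q}$.

If $q=1$ in P1, or $q=2$ in P2, zero tests attain this order. Otherwise let $n=\varepsilon^{-2/p}$. Let $D'$ be the largest element of $\mathcal D$ not exceeding $\varepsilon^{-2}$ in P1, or $\varepsilon^{-1}$ in P2. Choose $x_l=c\varepsilon(n/l)^{p/4}$ for $l\in\mathcal D\cap[n,D']$, and zero elsewhere. For $d$ in this set,

$$M_x(d)\ge d\,\beta_d(x_d)\ge c\sqrt d\,(d/n)^{p/(4+4a)}.$$

The terms with $d\le D'$ therefore sum to $O(\sqrt n)$. In P1, the remaining terms sum to at most $C\varepsilon^{-1}e^{-c\varepsilon M_x(D')}$. This tends to zero, because $\varepsilon M_x(D')$ grows at least as a positive power of $1/\varepsilon$. ∎

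**Corollary 4.** For $d\ge d_0$, an optimal test releases a fixed fraction of a most popular item. Thus $\beta_d^\gamma(\varepsilon)=\varepsilon p_*/(1-p_*)$ and $\varepsilon_d=\varepsilon/(1-p_*)$. If $\varepsilon^2D\to\infty$, apply (4). If $\varepsilon^2D\to0$, then $\varepsilon\sum_d\beta_d^\gamma(\varepsilon)\le L\varepsilon d_0+C\varepsilon^2D\to0$, and Theorem 3(c) applies. ∎
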